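# Bounded Penalty Parameters and Strong Stationarity for Proximal DC Methods on Linearly Constrained MPCCs under MPCC-LICQ

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classical first-order theory of the bilinear penalty for mathematical programs with complementarity constraints (MPCCs) allows the penalty parameter to diverge and guarantees only C-stationary limits. We show that a warm-started increase of the penalty parameter can itself remove the spurious limits. We consider twice continuously differentiable difference-of-convex (DC) objectives on a polytope that satisfies MPCC-LICQ, and two proximal DC algorithms. For both, from every starting point, either the run approaches an infeasible stationary point of the penalty term, or the penalty parameter is eventually constant and the iterates converge to an S-stationary point. The first algorithm keeps its DC decomposition fixed. For it, the result holds for almost every linear term of the objective, given a small or vanishing inner tolerance, a proximal weight proportional to the penalty parameter, and two algorithmic parameters outside countable sets. The second algorithm rescales the decomposition at each iteration and uses a relative update test. For it, the result holds for every semialgebraic objective, without strict complementarity. Neither algorithm uses second-order conditions or randomization.

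*Key words and phrases.* DC programming, Complementarity constraints, Penalty methods, Strong stationarity, Genericity.

## 1. Introduction

We study the MPCC

$$\min_{z\in C}\ f(z)\quad\text{s.t.}\quad x_jy_j=0,\quad j=1,\dots,n, \tag{1.1}$$

in the variables $z=(x,y,\xi)\in\mathbb R^N$, where

$$C=\{z: Az\le a,\ A'z=a',\ x\ge0,\ y\ge0\}$$

is nonempty and compact. The objective is $f=g-h$, with $g,h:\mathbb R^N\to\mathbb R$ convex and twice continuously differentiable. The associated penalty problem is

$$\min_{z\in C}\ F_\gamma(z):=f(z)+\gamma\theta(z),\qquad \theta(z):=x^\top y. \tag{1.2}$$

Flocco et al. (2026) solve (1.2) by a proximal DC algorithm (DCA) that raises $\gamma$ when the steps become short while the violation exceeds a tolerance $\varepsilon$. They aim at S-stationary points, and they ask whether $\gamma$ remains bounded as $\varepsilon\to0$ when the Mangasarian–Fromovitz condition fails. It fails at every feasible point of (1.1).

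The obstacle is already visible for $f=-\alpha x-\beta y$ on $[0,1]^2$ with $\alpha,\beta>0$. For large $\gamma$, the point $(\beta,\alpha)/\gamma$ is stationary for (1.2). These points converge to the origin, which is C-stationary although both feasible directions decrease $f$. Perturbing the data does not remove them. Hence no argument that uses only the stationarity of the iterates can bound $\gamma$, even for generic data.

We use the warm start in addition. An increase of $\gamma$ moves the saddle point and leaves the iterate behind. We show that the iterate is then, in general, unable to return.

### 1.1. Penalty Methods for MPCCs

Under MPCC-LICQ, feasible limits of first-order points of (1.2) are C-stationary. Stronger conclusions are known if the subproblems are solved to second-order conditions, and S-stationarity then also requires a strict complementarity assumption; see Hu and Ralph (2004), Anitescu et al. (2007), and, for the related relaxation method, Scholtes (2001). Leyffer et al. (2006) obtain S-stationarity under a condition on the computed sequence that holds when the penalty parameter is bounded. Jara-Moroni et al. (2018) study DC methods for linear objectives. MPCC-LICQ is generic (Scholtes and Stöhr 2001), but nondegenerate spurious C-stationary points survive perturbations (Jongen et al. 2009).

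Other algorithms reach M- or B-stationary points, often under weaker constraint qualifications, by working with the disjunction itself. Examples are Fukushima and Tseng (2002), Jia et al. (2023), Bai et al. (2026), Birgin and Martínez (2026), and Hu et al. (2026). Our results concern the smooth penalty (1.2), with one convex subproblem over all of $C$ per iteration.

### 1.2. Summary of Contributions

Suppose that MPCC-LICQ holds at all feasible points, which is the case for almost every $(a,a')$. Suppose also that $\theta$ has no infeasible stationary point on $C$. Without the latter assumption, convergence to the set of such points is the only additional outcome.

(i) Keep the DC decomposition fixed, and use the proximal matrix $\tau\gamma I$ and the update factor $\delta$, with $\delta$ and $\tau$ outside countable sets. For almost every linear term of $f$, every sufficiently small inner tolerance, and *every* starting point, the penalty parameter is bounded and the iterates converge to an S-stationary point. The bound is uniform over the starting points (Theorem 4.5). This is an instance of the algorithm of Flocco et al. (2026), so their question has a positive answer for generic data in this setting.

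(ii) Choose the decomposition of each product $x_jy_j$ from the current iterate, and make the update test relative to $\theta$. Then the penalty parameter is bounded, and the iterates converge to an S-stationary point, for *every* semialgebraic $f$, every starting point, and every update factor (Theorem 5.2). Zero multipliers and nonisolated stationary points are allowed.

To our knowledge, these are the first results that give bounded penalty parameters and S-stationary limits for (1.2) from arbitrary starting points without second-order conditions or randomization. They differ from saddle avoidance theorems such as that of Lee et al. (2016), which exclude a null set of starting points.

Section 2 collects preliminaries, and Section 3 states the algorithm. Sections 4 and 5 prove the two theorems. Section 6 treats bilevel problems and gives examples that delimit the results. Section 7 concludes.

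## 2. Preliminaries

Norms are Euclidean. The letter $K$ denotes positive constants that may change from line to line and do not depend on $\gamma$ or on the iteration.

### 2.1. Stationarity Conditions

A point of $C$ is *feasible* if $\theta$ vanishes there. Pair $j$ is *violated* at $z$ if $x_j,y_j>0$, *biactive* if $x_j=y_j=0$, and *regular* otherwise.

The *active gradients* at a feasible point $\bar z$ are the rows of $A'$, the active rows $A_{\mathcal A}$ of $A$, and the unit vectors of the vanishing coordinates of $\bar x$ and $\bar y$. MPCC-LICQ requires them to be linearly independent.

We call $\bar z$ *critical* if $\nabla f(\bar z)$ is a linear combination of the active gradients. Let $-\lambda$ collect the coefficients of $A_{\mathcal A}$, and let $\nu_j^x,\nu_j^y$ be the coefficients of the unit vectors. A critical point with $\lambda\ge0$ is

- *C-stationary* if $\nu_j^x\nu_j^y\ge0$ for all biactive pairs;
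- *S-stationary* if $\nu_j^x,\nu_j^y\ge0$ for all biactive pairs.

See Scheel and Scholtes (2000). A feasible stationary point of (1.2) is S-stationary, because $\nabla\theta$ is supported on the vanishing coordinates of the regular pairs; compare Theorem 5.1 of Flocco et al. (2026).

The first assumption below is a standing one. The second is used only where stated.

**Assumption 1.** *MPCC-LICQ holds at every feasible point.*

**Assumption 2.** *If $z\in C$ and $0\in\nabla\theta(z)+\mathcal N_C(z)$, then $\theta(z)=0$.*

Assumption 2 is Assumption 2(iii) of Flocco et al. (2026) with the normal cone included. Assumption 1 holds for almost every $(a,a')$. Indeed, a linear dependence among active gradients must involve a row of $A$ or $A'$, and it forces $(a,a')$ into one of finitely many hyperplanes.

A *test direction* at a feasible point $\bar z$ is a vector $d$ with $A'd=0$ and $A_{\mathcal A}d=0$ whose entries at the vanishing coordinates of $(\bar x,\bar y)$ are prescribed. Those among these entries that we do not mention are zero. By Assumption 1, such a $d$ exists, with norm at most $K$ times the largest prescribed absolute value. Let $z\in C$ be close to $\bar z$. Then $d$ is a feasible direction at $z$ if its negative prescribed entries belong to positive coordinates of $z$. It is orthogonal to $\mathcal N_C(z)$ if all its nonzero prescribed entries do.

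### 2.2. Approximate Stationary Points

Define
$$\operatorname{res}_\gamma(z):=\operatorname{dist}\bigl(0,\nabla F_\gamma(z)+\mathcal N_C(z)\bigr).$$

The first lemma is a form of the usual multiplier bound.

**Lemma 2.1.** *For every $K_0>0$ there are $K,\theta_0>0$ with the following property. If $z\in C$, $\gamma>0$, $\theta(z)\le\theta_0$, and $\operatorname{res}_\gamma(z)\le K_0(1+\gamma\theta(z))$, then $x_j,y_j\le K/\gamma$ for all violated pairs. In particular, $\theta(z)\le nK^2/\gamma^2$.*

*Proof.* Otherwise, there is a sequence of such points $z$ that converges to a feasible $\bar z$ and satisfies $\gamma p\to\infty$, where $p$ is the largest coordinate of a violated pair. Along a subsequence, $p$ is always the same coordinate. Its partner is positive and tends to zero. Let $d$ be the test direction with entry $-1$ at this partner.

Besides $-p$, only violated pairs that are regular at $\bar z$ contribute to $\langle\nabla\theta(z),d\rangle$. Their contribution is $o(1)$, and $p$ is bounded away from zero if there is such a pair. Thus $\langle\nabla\theta(z),d\rangle=-p+o(p)$. Also $\theta(z)=o(p)$. Since $d$ is feasible at $z$,
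$$0\le\langle\nabla F_\gamma(z),d\rangle+\operatorname{res}_\gamma(z)\|d\|\le K-\gamma p\,(1-o(1)),$$
which is a contradiction. □

The second lemma needs no constraint qualification. It says that the penalty values of infeasible approximate stationary points approach their limit from below. Its proof is a curve selection argument of the kind used for Łojasiewicz inequalities (Kurdyka 1998).

**Lemma 2.2.** *Let $f$ be semialgebraic. Suppose that $\gamma_i\to\infty$, $z_i\in C$, $\theta(z_i)>0$, $\operatorname{res}_{\gamma_i}(z_i)\le K\gamma_i\theta(z_i)$, and $F_{\gamma_i}(z_i)\to\bar E\in\mathbb R$. Then $F_{\gamma_i}(z_i)<\bar E$ for all large $i$.*

*Proof.* Suppose not. Consider the semialgebraic set of all $(t,z,E)$ with
$$t>0,\quad z\in C,\quad \theta(z)>0,\quad \operatorname{res}_{1/t}(z)\le K\theta(z)/t,\quad E=F_{1/t}(z)\ge\bar E .$$
Its closure contains a point $(0,\bar z,\bar E)$. By the Nash curve selection lemma (Bochnak et al. 1998, Proposition 8.1.13), there is a curve $(t(s),z(s),E(s))$, analytic at $s=0$, that starts at this point and lies in the set for $s>0$.

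For small $s>0$, the point $z(s)$ stays in the relative interior of one face of $C$. Hence $z'(s)$ is orthogonal to $\mathcal N_C(z(s))$, and
$$E'=-\frac{t'}{t^2}\theta+\langle\nabla F_{1/t}(z),z'\rangle\le\frac{\theta}{t}\Bigl(-\frac{t'}{t}+K\|z'\|\Bigr).$$
As $s\downarrow0$, we have $t'/t\to\infty$, while $z'$ is bounded. So $E'<0$ and $E(s)<\bar E$ for small $s>0$, a contradiction. □

## 3. The Algorithm

Each iteration uses a decomposition $\theta=\phi^k-\psi^k$ into convex quadratic forms.

**Algorithm 1.** Choose $z^0\in C$, $\gamma_0>0$, and $\delta>1$. For $k=0,1,\dots$, compute
$$z^{k+1}=\arg\min_{z\in C}\Bigl\{g(z)+\gamma_k\phi^k(z)-\langle\nabla h(z^k)+\gamma_k\nabla\psi^k(z^k),z\rangle+\tfrac12\|z-z^k\|_{B^k}^2\Bigr\}. \tag{3.1}$$
Set $\gamma_{k+1}=\delta\gamma_k$ if the update test holds, and $\gamma_{k+1}=\gamma_k$ otherwise.

If the test holds, we call $z^{k+1}$ an *update point* with parameter $\gamma_k$. A *phase* is a maximal block of iterations with the same $\gamma_k$. We analyze two variants.

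**Variant F (fixed decomposition).** The pair $(\phi,\psi)$ is fixed, for instance $\phi=\|x+y\|^2/4$ and $\psi=\|x-y\|^2/4$. We take $B^k=\tau\gamma_kI$ with $\tau>0$. The test in phase $i$ is
$$\theta(z^{k+1})>0\quad\text{and}\quad\gamma_k\|z^{k+1}-z^k\|<\eta_i, \tag{3.2}$$
where $(\eta_i)$ is a bounded sequence of positive tolerances. For constant $\eta_i$, this is rule (3.5) of Flocco et al. (2026) with $\varepsilon=0$.

**Variant S (successive decomposition).** For each $j$, name the two variables of pair $j$ as $p_j$ and $q_j$ so that $p_j\ge q_j$ at $z^k$, breaking ties arbitrarily. Set
$$\phi^k=\sum_j\frac{(\omega_jp_j+q_j)^2}{4\omega_j},\qquad \psi^k=\sum_j\frac{(\omega_jp_j-q_j)^2}{4\omega_j},\qquad \omega_j=\begin{cases}2,&q_j^k>0,\\ \gamma_k^{-1/2},&q_j^k=0.\end{cases} \tag{3.3}$$
The matrices $B^k$ are arbitrary subject to $\rho I\preceq B^k\preceq\Gamma I$, with $\rho>0$. For a fixed $\eta>0$, the test is
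$$\gamma_k\|z^{k+1}-z^k\|<\eta\,\theta(z^{k+1}). \tag{3.4}$$

The decompositions (3.3) belong to the family of Gabriel et al. (2025), restated as Theorem 6.1 by Flocco et al. (2026). The choice of the $\omega_j$ is specific to the present paper.

Up to a constant, the objective in (3.1) is a majorant of $F_{\gamma_k}$ that is tight at $z^k$, plus the proximal term. Hence
$$F_{\gamma_k}(z^{k+1})\le F_{\gamma_k}(z^k)-\tfrac12\|z^{k+1}-z^k\|_{B^k}^2. \tag{3.5}$$
The optimality conditions of (3.1) give
$$\operatorname{res}_{\gamma_k}(z^{k+1})\le\bigl(K+\gamma_k\|\nabla^2\psi^k\|+\|B^k\|\bigr)\|z^{k+1}-z^k\|. \tag{3.6}$$
At an update point $z$ with parameter $\gamma\ge1$, this implies
$$\operatorname{res}_\gamma(z)\le K\eta_i\ \ \text{(Variant F)},\qquad \operatorname{res}_\gamma(z)\le K\sqrt\gamma\,\theta(z)\ \ \text{(Variant S)}. \tag{3.7}$$

**Lemma 3.1.** *Both variants have the following properties.*

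(i) *If $\gamma_k$ is eventually constant, then $z^{k+1}-z^k\to0$, and all cluster points are S-stationary.*

(ii) *If $\gamma_k\to\infty$, then $\theta(z^k)$ converges, and every cluster point of the update points is stationary for $\theta$ on $C$.*

*Proof.* In case (i), the steps tend to zero by (3.5), and cluster points are stationary for (1.2) by (3.6). An infeasible cluster point would cause a further update.

In case (ii), the nonnegative numbers $\theta(z^k)+(f(z^k)-\min_Cf)/\gamma_k$ are nonincreasing by (3.5), so $\theta(z^k)$ converges. Dividing (3.7) by $\gamma$ gives the second claim. □

We say that a run *stalls* if $\gamma_k\to\infty$ and $\lim\theta(z^k)>0$. The update points then converge to the set of infeasible stationary points of $\theta$, so Assumption 2 rules out stalling. It remains to exclude runs with $\gamma_k\to\infty$ and $\theta(z^k)\to0$.

## 4. Convergence Analysis with a Fixed Decomposition

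### 4.1. A Model on the Orthant

Let $\bar z$ be feasible, and let $I$ be its set of biactive pairs. Let $L$ be the space of all $d$ with $A'd=0$ that are zero at the vanishing coordinate of every regular pair. By Assumption 1, the map
$$\pi:L\to\mathbb R^m,\qquad \pi d=(d_{x_I},\,d_{y_I},\,-A_{\mathcal A}d),$$
is onto.

Let $H$ be the symmetric matrix that exchanges the two coordinates of each pair in $I$ and is zero on the remaining coordinates. Then $\theta(d)=\frac12(\pi d)^\top H\pi d$ for $d\in L$. Define $P=P(\tau)$ by
$$w^\top Pw=\min\{2\phi(d)+\tau\|d\|^2:\ d\in L,\ \pi d=w\}. \tag{4.1}$$
Then $P\succ0$, and $P-H\succ0$ because $\phi-\theta=\psi\ge0$. The entries of $P$ are rational in $\tau$, and $P/\tau$ converges to a positive definite matrix as $\tau\to\infty$.

These objects depend only on $A$, $A'$, $\phi$, $\tau$, and the *pattern* of active constraints. There are finitely many patterns.

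For $\ell\in\mathbb R^m$, define
$$\Phi(w)=\ell^\top w+\tfrac12w^\top Hw,\qquad T_e(w)=\arg\min_{w'\ge0}\Bigl\{\langle\ell+Hw+e,w'\rangle+\tfrac12\|w'-w\|_P^2\Bigr\}.$$
For $w\ge0$ and $w^+=T_e(w)$, the optimality conditions read
$$0\le w^+\perp\ell+Hw^++e+(P-H)(w^+-w)\ge0. \tag{4.2}$$
Since $P-H/2\succ0$, they imply, for some $\kappa>0$,
$$\Phi(w^+)\le\Phi(w)-\kappa\|w^+-w\|^2+\|e\|\,\|w^+-w\|. \tag{4.3}$$

Let $J$ consist of both coordinates of every pair for which both entries of $\ell$ are negative. Define $w^*$ by $w^*_J=-H_{JJ}\ell_J$ and $w_i^*=0$ for $i\notin J$. We call $\ell$ *admissible* if $J\ne\emptyset$ and $\ell_i>0$ for all $i\notin J$. In that case, $w^*$ is a saddle point of $\Phi$ on the orthant.

**Lemma 4.1.** *Suppose that $0\le w\perp\ell+Hw+r\ge0$ and $\|r\|<\min_i|\ell_i|$. Then $\ell_i>0$ for $i\notin J$, the support of $w$ is $J$, and $\|w-w^*\|\le\|r\|$.*

*Proof.* The vectors $\ell$ and $\ell+r$ have the same signs. A coordinate that belongs to no pair therefore has $\ell_i>0$ and $w_i=0$.

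Now consider a pair $(i,i')$. If $\ell_i>0$, then $w_i=0$. This forces $\ell_{i'}>0$, and hence $w_{i'}=0$. If both entries are negative, then $w_i,w_{i'}>0$, and so $w_{i'}=-\ell_i-r_i$ and $w_i=-\ell_{i'}-r_{i'}$. □

In the model, a penalty update multiplies $w$ by $\delta$. We call an admissible $\ell$ *trapping* if the sequence
$$w_0=\delta w^*,\qquad w_{k+1}=T_0(w_k), \tag{4.4}$$
converges to $w^*$.

The maps $T_0$ can collapse open sets onto faces, so the stable manifold theorem does not apply. We use their rational dependence on $\tau$ instead. Excluding exceptional step sizes in order to obtain nondegeneracy is also the approach of Muşat and Boumal (2025) in unconstrained optimization.

**Lemma 4.2.** *There is a countable set $\mathcal D\subset(1,\infty)$, and for every $\delta\notin\mathcal D$ a countable set $\mathcal T_\delta\subset(0,\infty)$, with the following property. If $\delta\notin\mathcal D$ and $\tau\notin\mathcal T_\delta$, then the trapping vectors form a null set for every pattern. The sets $\mathcal D$ and $\mathcal T_\delta$ depend only on $A$, $A'$, and $\phi$.*

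*Proof.* Let $\ell$ be trapping, and let $\sigma_k$ be the support of $w_k$. Since $\ell_i>0$ for $i\notin J$, condition (4.2) gives a $k_0\ge1$ such that $\sigma_k=J$ for all $k\ge k_0$. From then on,
$$(w_{k+1}-w^*)_J=(I-P_{JJ}^{-1}H_{JJ})(w_k-w^*)_J .$$
The matrix $H_{JJ}$ has a negative eigenvalue, and so does $P_{JJ}^{-1}H_{JJ}$. The vectors that this linear iteration drives to zero therefore form a proper subspace $\mathcal S\subset\mathbb R^J$, and $(w_{k_0}-w^*)_J\in\mathcal S$.

Let $R_\sigma$ be $P_{\sigma\sigma}^{-1}$, padded with zeros. Then
$$w_k=R_{\sigma_k}\bigl((P-H)w_{k-1}-\ell\bigr).$$
Fix the pattern, the set $J$, and the list $(\sigma_1,\dots,\sigma_{k_0})$ with $\sigma_{k_0}=J$. There are countably many choices. For each choice, the formulas for $w^*$, $w_0$, and $w_k$ define a linear map
$$\Lambda_{\tau,\delta}:\mathbb R^m\to\mathbb R^J,\qquad \ell\mapsto(w_{k_0}-w^*)_J .$$
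It is defined for all $\tau>0$, whether or not the list actually occurs, and its entries are rational in $\tau$.

As $\tau\to\infty$, we have $R_\sigma\to0$, and $R_\sigma P$ converges to a projection $\Pi_\sigma$ onto $\mathbb R^\sigma$. Hence $\Lambda_{\tau,\delta}$ converges to the map
$$\ell\mapsto(\delta\,\Pi_{\sigma_{k_0}}\cdots\Pi_{\sigma_1}-I)\,w^* .$$
The vector $w^*$ ranges over all of $\mathbb R^J$ as $\ell$ varies. So the limit map is onto unless $1/\delta$ is an eigenvalue of the product of projections. Put these values of $\delta$ into $\mathcal D$.

For any other $\delta$, some maximal minor of $\Lambda_{\tau,\delta}$ is a nonzero rational function of $\tau$. Put its positive zeros into $\mathcal T_\delta$. For the remaining $\tau$, the set $\Lambda_{\tau,\delta}^{-1}(\mathcal S)$ is a proper subspace of $\mathbb R^m$. Countably many such subspaces cover the trapping vectors. □

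**Lemma 4.3.** *Let $\ell$ be admissible and not trapping. Then there is an $\eta_*>0$ with the following property. If $w_0\ge0$, $\|w_0-\delta w^*\|\le\eta_*$, and $w_{k+1}=T_{e_k}(w_k)$ with $\|e_k\|\le\eta_*$, then $\|w_{k+1}-w_k\|\ge\eta_*$ for all $k$.*

*Proof.* By (4.2) and Lemma 4.1,
$$\|w-w^*\|\le K\bigl(\|e\|+\|T_e(w)-w\|\bigr) \tag{4.5}$$
whenever the right-hand side is small.

Consider the exact sequence (4.4). If $\Phi(w_k)\ge\Phi(w^*)$ held for all $k$, then the steps would tend to zero by (4.3), and $\ell$ would be trapping by (4.5). Hence $\Phi(w_{k_0})=\Phi(w^*)-2\beta$ for some $k_0$ and some $\beta>0$. None of the first $k_0$ steps is zero, since the sequence would otherwise remain at $w^*$.

The map $(e,w)\mapsto T_e(w)$ is continuous. For small $\eta_*$, the first $k_0$ steps of a perturbed sequence therefore have length at least $\eta_*$, and they end in the set $W=\{w\ge0:\Phi(w)\le\Phi(w^*)-\beta\}$.

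The set $W$ has positive distance from $w^*$. By (4.5), there is an $\eta'>0$ such that every step from $W$ with $\|e\|\le\eta'$ has length at least $\eta'$. If $\eta_*\le\min\{\eta',\kappa\eta'\}$, then (4.3) keeps the perturbed sequence in $W$. □

### 4.2. Boundedness of the Penalty Parameter

At a critical point $\bar z$, there is a unique $\ell$ with $\langle\nabla f(\bar z),d\rangle=\ell^\top\pi d$ for all $d\in L$, namely $\ell=(\nu_I^x,\nu_I^y,\lambda)$. We call $f$ *good* if at every critical point this vector has no zero entry and is not trapping.

**Lemma 4.4.** *Let $f$ be good. There are $\bar\eta,\bar\gamma,\bar\theta,D>0$ with the following property for Variant F. Let $z$ be an update point with parameter $\gamma\ge\bar\gamma$ and $\theta(z)\le\bar\theta$. Suppose that the tolerances of the phase ending at $z$ and of the next phase are at most $\bar\eta$. Then $F_{\delta\gamma}$ decreases by at least $D$ during the next phase.*

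*Proof.* Otherwise, there is a sequence of update points $z$, possibly from different runs, along which $\gamma\to\infty$, while $\theta(z)$, both tolerances, and the total decrease in the next phase tend to zero. We may assume that $z\to\bar z$. By (3.7), $\operatorname{res}_\gamma(z)\to0$.

*The update point.* By Lemma 2.1, all violated pairs of $z$ are biactive at $\bar z$. Hence $z-\bar z\in L$. With $w=\gamma\pi(z-\bar z)\ge0$, we have
$$\langle\nabla F_\gamma(z),d\rangle=\langle\nabla f(z),d\rangle+\langle Hw,\pi d\rangle,\qquad d\in L. \tag{4.6}$$
For $d\in\ker\pi$, both $d$ and $-d$ are feasible directions at $z$. Passing to the limit in (4.6) shows that $\bar z$ is critical. Let $\ell$ be its multiplier vector.

Applying (4.6) to preimages of the unit vectors gives $0\le w\perp\ell+Hw+r\ge0$ with $r\to0$. Since $z$ has a violated pair, $w\ne0$. By Lemma 4.1, $\ell$ is admissible and $w\to w^*$. Let $\eta_*$ be the constant from Lemma 4.3.

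*The next phase.* Put $\gamma'=\delta\gamma$. Fix a small radius $\varrho>0$, and consider a step of this phase from $z^k$ to $z^{k+1}$, both in the ball of radius $\varrho$ around $\bar z$.

We claim that $z^{k+1}-\bar z\in L$. Suppose that the vanishing coordinate of a regular pair of $\bar z$ is positive at $z^{k+1}$, and let $\bar p>0$ be the value of its partner at $\bar z$. The test direction with entry $-1$ at that coordinate is feasible at $z^{k+1}$. The objective of (3.1) has derivative at most $K+\gamma'(-\bar p+K\varrho)<0$ along it. This contradiction proves the claim.

Thus, as long as the iterates stay in the ball, they lie in $\bar z+L$. Put $w_k=\gamma'\pi(z^k-\bar z)$. The optimality conditions of (3.1) show that $\gamma'(z^{k+1}-z^k)$ minimizes
$$\langle\ell+Hw_k,\pi d\rangle+\langle\tilde e,d\rangle+\phi(d)+\tfrac\tau2\|d\|^2$$
over all $d\in L$ with $w_k+\pi d\ge0$. Here $\tilde e=\nabla g(z^{k+1})-\nabla h(z^k)-\nabla f(\bar z)$, so $\|\tilde e\|\le K\varrho$.

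Decompose $L$ into $\ker\pi$ and its orthogonal complement with respect to the quadratic form in (4.1). The minimization separates and gives $w_{k+1}=T_{e_k}(w_k)$ with $\|e_k\|\le K\varrho$. Choose $\varrho$ so small that $K\varrho\le\eta_*$. The phase starts at $\delta w$, which tends to $\delta w^*$. By Lemma 4.3, every step inside the ball satisfies
$$\gamma'\|z^{k+1}-z^k\|\ge\eta_*/\|\pi\|. \tag{4.7}$$

Far along our sequence, the tolerance is smaller than this bound, so no such step causes an update. By (3.5), such a step decreases $F_{\gamma'}$ by at least $\tau\eta_*\|z^{k+1}-z^k\|/(2\|\pi\|)$. The total decrease tends to zero. So does, therefore, the total length of these steps. By (3.5), the length of any single step of the phase also tends to zero.

Since the phase starts arbitrarily close to $\bar z$, it never leaves the ball. It then consists of infinitely many steps that satisfy (4.7) and have finite total length, which is impossible. □

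**Theorem 4.5.** *Let Assumption 1 hold, and let $\delta\notin\mathcal D$ and $\tau\notin\mathcal T_\delta$. Write $f=f_0+c^\top z$, where $f_0$ is any objective as in Section 1. For almost every $c\in\mathbb R^N$, there is an $\bar\eta>0$ such that the following statements hold for Variant F, for all $z^0\in C$ and $\gamma_0>0$.*

(i) *Suppose that $\eta_i\le\bar\eta$ for all large $i$, as is the case if $\eta_i\to0$. Then either the run stalls, or $\gamma_k$ is eventually constant, the iterates are eventually feasible, and they converge to an S-stationary point.*

(ii) *If Assumption 2 holds, then the run does not stall. If, moreover, $\eta_i\le\bar\eta$ for all $i$, then $\sup_k\gamma_k\le K\max\{1,\gamma_0\}$, with $K$ independent of $z^0$, $\gamma_0$, and $(\eta_i)$.*

*Proof.* Fix a pattern that occurs at a feasible point. Let $G$ be the matrix of its active gradients, and let $Z$ be the affine space on which its constraints hold with equality. A point with this pattern is critical, with multiplier vector $u$, exactly if
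$$c=G^\top u-\nabla f_0(z).$$
The right-hand side defines a $C^1$ map of $(z,u)$, with $z\in Z$, between spaces of dimension $N$. Such a map takes null sets to null sets. Up to signs, $\ell$ is a subvector of $u$. Hence Lemma 4.2 shows that $f$ is good for almost every $c$. By Sard's theorem, almost every $c$ is also a regular value for every pattern, and the critical points are then countable. Fix a vector $c$ with both properties, and take the constants from Lemma 4.4.

Let $z_i$ be the successive update points. Write $\hat\gamma_i$ for their parameters and $E_i=F_{\hat\gamma_i}(z_i)\ge\min_Cf$. After enlarging $\bar\gamma$ and reducing $\bar\theta$, Lemmas 2.1 and 4.4 give
$$E_{i+1}\le E_i+(\delta-1)\hat\gamma_i\theta(z_i)-D\le E_i-D/2 \tag{4.8}$$
whenever $\hat\gamma_i\ge\bar\gamma$, $\theta(z_i)\le\bar\theta$, and $\eta_i,\eta_{i+1}\le\bar\eta$.

This excludes runs with $\gamma_k\to\infty$ and $\theta(z^k)\to0$. So $\gamma_k$ is eventually constant unless the run stalls. The steps then tend to zero, and (3.2) shows that the iterates are eventually feasible. Their cluster set is connected and, by Lemma 3.1, consists of S-stationary points. It is countable, and hence it is a single point. This proves (i).

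Under Assumption 2, compactness shows that $\operatorname{dist}(0,\nabla\theta(z)+\mathcal N_C(z))$ is bounded away from zero on $\{z\in C:\theta(z)\ge\bar\theta\}$. By (3.7), after a further increase of $\bar\gamma$, every update point with $\hat\gamma_i\ge\bar\gamma$ has $\theta(z_i)\le\bar\theta$. By Lemma 2.1, it also has $E_i\le\max_Cf+K$. Thus (4.8) bounds the number of these update points independently of the run. This proves (ii). □

A run with finitely many updates does not change if $\theta(z^{k+1})>0$ in (3.2) is replaced by $\theta(z^{k+1})>\varepsilon$ for a sufficiently small $\varepsilon>0$. In the setting of Theorem 4.5(ii), the final penalty parameter is therefore independent of $\varepsilon$ as $\varepsilon\to0$.

## 5. Convergence Analysis with Successive Decomposition

We now remove all genericity. The decomposition (3.3) ensures that the two iterations after an update more than recover the increase in the penalty value. The first iteration moves the most violated pair onto an axis. The second takes a long step along that axis.

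**Lemma 5.1.** *Consider a run of Variant S with $\gamma_k\to\infty$ and $\theta(z^k)\to0$. Let $z_i$ be its update points, $\hat\gamma_i$ their parameters, and $E_i=F_{\hat\gamma_i}(z_i)$. Then $E_{i+1}<E_i$ for all large $i$.*

*Proof.* It suffices to prove the inequality far along any subsequence on which $z_i$ converges, say to $\bar z$. We drop the index and write $z$, $\gamma$, and $\gamma'=\delta\gamma$. Name the coordinates $p_j\ge q_j$ as in (3.3) at $z$. We may assume that this naming and the set $V\ne\emptyset$ of violated pairs are fixed, and that
$$\mu:=\max_jq_j=q_1>0 .$$

By (3.7) and Lemma 2.1, $p_j\le K/\gamma$ for $j\in V$. Thus the pairs in $V$ are biactive at $\bar z$, and $\mu\le K/\gamma$ and $\theta(z)\le K\mu/\gamma$. By (3.7) again, there is a $v\in\mathcal N_C(z)$ with
$$\nabla F_\gamma(z)=r-v,\qquad \|r\|\le K\mu .$$
Below, "regular" and "test direction" refer to $\bar z$. Regular pairs have $q_j=0$ at $z$, and hence $\omega_j=(\gamma')^{-1/2}$.

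Up to a constant, the first subproblem after the update minimizes, over all $d$ with $z+d\in C$, the function
$$M(d)=(\delta-1)\gamma\sum_j(p_jq_j+q_jd_{p_j}+p_jd_{q_j})+\gamma'\phi(d)+\langle r-v,d\rangle+R(d).$$
Here $\phi$ is given by (3.3), and
$$R(d)=g(z+d)-g(z)-\langle\nabla g(z),d\rangle+\tfrac12\|d\|_B^2 .$$
We have $\frac\rho2\|d\|^2\le R(d)\le K\|d\|^2$ and $\|\nabla R(d)\|\le K\|d\|$. Moreover, $F_{\gamma'}(z+d)\le F_\gamma(z)+M(d)$. Let $\Delta$ be the minimizer, and put $z^+=z+\Delta$.

*Step 1: The first iteration loses at most $K\gamma\mu^2$.* Let $d$ be the test direction with $d_{q_j}=-q_j$ for $j\in V$. Then $z+d\in C$, $\|d\|\le K\mu$, and $\langle v,d\rangle=0$. The sum in $M(d)$ vanishes, and $\phi(d)\le K\mu^2$. Therefore
$$M(\Delta)\le K\gamma\mu^2,\qquad F_{\gamma'}(z^+)\le F_\gamma(z)+K\gamma\mu^2. \tag{5.1}$$

Put $s_j=\omega_j\Delta_{p_j}+\Delta_{q_j}$, so that $\phi(\Delta)=\sum_js_j^2/(4\omega_j)$. For $j\notin V$, the $j$th summand in $M(\Delta)$ equals $p_jq_j^+\ge0$. For $j\in V$, it equals
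$$\tfrac12q_js_j+\tfrac12q_j^2+\bigl(p_j-\tfrac12q_j\bigr)q_j^+\ge-\tfrac12\mu|s_j| .$$
Also $-\langle v,\Delta\rangle\ge0$. Hence (5.1) and Young's inequality give
$$\sum_js_j^2/\omega_j\le K\mu^2,\qquad \|\Delta\|\le K\sqrt\gamma\,\mu. \tag{5.2}$$
In particular, $z^+\to\bar z$, and $\gamma'|s_j|\le K\gamma^{3/4}\mu$ for every regular pair.

*Step 2: The position of $z^+$.* For every fixed test direction $d$ that is feasible at $z^+$, optimality gives
$$0\le-\langle v,d\rangle+(\delta-1)\gamma\sum_j(q_jd_{p_j}+p_jd_{q_j})+\frac{\gamma'}2\sum_js_j\Bigl(d_{p_j}+\frac{d_{q_j}}{\omega_j}\Bigr)+K\sqrt\gamma\,\mu. \tag{5.3}$$
We draw three conclusions.

(a) *Every regular pair $l$ has $q_l^+=0$.* Otherwise, take $d_{q_l}=-1$. Then $-\langle v,d\rangle\le0$, and by (5.2) the right-hand side of (5.3) is at most $-(\delta-1)\gamma p_l+K\gamma^{5/4}\mu$. This is negative, because $p_l$ is bounded away from zero and $\mu\le K/\gamma$.

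(b) *We have $q_1^+=0$.* Otherwise, take $d_{p_1}=1$ and $d_{q_1}=-2$. Then $\langle v,d\rangle=0$, and the term containing $s_1$ vanishes. The right-hand side is at most $(\delta-1)\gamma(q_1-2p_1)+K\gamma^{3/4}\mu$, which is negative because $p_1\ge q_1=\mu$.

(c) *We have $p_1^+>0$.* Otherwise, $s_1=-2p_1-q_1\le-3\mu$. Let $\hat d$ be the test direction with $\hat d_{p_1}=1$. For $d=\hat d$, the right-hand side is at most $(\delta-1-\frac32\delta)\gamma\mu+K\gamma^{3/4}\mu<0$.

By (b), $\|\Delta\|\ge\mu$. Hence $\theta(z^+)\le\theta(z)+K\|\Delta\|\le K\|\Delta\|$. For large $\gamma$, the test (3.4) fails, and the next iteration again uses $\gamma'$.

*Step 3: The second iteration gains a multiple of $\gamma^{3/2}\mu^2$.* By (a) and (b), $\langle\nabla\theta(z^+),\hat d\rangle=0$. On the other hand, $\langle\nabla\theta(z),\hat d\rangle=\mu$ and $\langle v,\hat d\rangle=0$. Using (5.2), we obtain
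$$\langle\nabla F_{\gamma'}(z^+),\hat d\rangle=\langle\nabla f(z^+),\hat d\rangle\le-\gamma\mu+K\sqrt\gamma\,\mu\le-\tfrac12\gamma\mu .$$

Among the coordinates of $(x,y)$, the direction $\hat d$ changes only $p_1$ and the positive coordinates of the regular pairs. By (a), (b), and (c), at $z^+$ these coordinates are positive and their partners vanish. The new decomposition $\phi^+$ thus satisfies $\gamma'\phi^+(\hat d)\le K\sqrt\gamma$.

Let $z^{++}$ be the next iterate. Comparing it with $z^++t\hat d$ in (3.1) yields, whenever this point lies in $C$,
$$F_{\gamma'}(z^{++})\le F_{\gamma'}(z^+)-\tfrac12t\gamma\mu+K\sqrt\gamma\,t^2 .$$
Take $t=\sqrt\gamma\,\mu/(4K)$. This tends to zero, so $z^++t\hat d\in C$. The resulting decrease is at least $\gamma^{3/2}\mu^2/(16K)$, which exceeds the loss in (5.1) for large $\gamma$. By (3.5),
$$E_{i+1}\le F_{\gamma'}(z^{++})<F_\gamma(z)=E_i. \qquad\square$$

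**Theorem 5.2.** *Let Assumption 1 hold, and let $f$ be semialgebraic. Run Variant S with any $z^0\in C$, $\gamma_0>0$, $\delta>1$, and $\eta>0$. Then either the run stalls, or $\gamma_k$ is eventually constant and $z^k$ converges to an S-stationary point. Under Assumption 2, the second alternative always holds.*

*Proof.* Suppose that $\gamma_k\to\infty$ and $\theta(z^k)\to0$. The values $E_i$ are bounded from below. By Lemma 5.1, they eventually decrease strictly to a limit $\bar E$, so $E_i>\bar E$ for all large $i$. By (3.4) and (3.7), the update points satisfy the hypotheses of Lemma 2.2, which gives $E_i<\bar E$. This is a contradiction. By Lemma 3.1, $\gamma_k$ is therefore eventually equal to some $\gamma$, unless the run stalls.

We now apply Theorem 2.9 of Attouch et al. (2013) in the following form. Let $\Psi$ be semialgebraic and continuous on its compact domain. Suppose that a sequence in this domain satisfies, for some $K>0$,
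$$\Psi(z^{k+1})\le\Psi(z^k)-K^{-1}\|z^{k+1}-z^k\|^2,\qquad \operatorname{dist}(0,\partial\Psi(z^{k+1}))\le K\|z^{k+1}-z^k\| .$$
Then the sequence converges.

Let $\Psi$ be the sum of $F_\gamma$ and the indicator function of $C$. The two inequalities follow from (3.5) and (3.6), since $\gamma$ is now fixed. The limit is S-stationary by Lemma 3.1(i). □

## 6. Bilevel Problems and Limits of the Results

### 6.1. Bilevel Problems

Assumption 2 can be verified by the classical monotonicity argument for complementarity problems (Cottle et al. 2009).

**Lemma 6.1.** *Suppose that for every $z\in C$ there is a feasible $z'$ with $(x-x')^\top(y-y')\ge0$. Then Assumption 2 holds.*

*Proof.* We have $\langle\nabla\theta(z),z'-z\rangle=-\theta(z)-(x-x')^\top(y-y')\le-\theta(z)$. □

Consider the KKT reformulation of a linearly constrained bilevel problem whose follower solves a convex quadratic program with Hessian $Q$. Here $x$ collects the follower's multipliers and $y$ the slacks. Take two points of $C$ with the same leader decision, whose follower decisions differ by $d$. Then $(x-x')^\top(y-y')=d^\top Qd\ge0$.

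Lemma 6.1 therefore applies if, for every leader decision that occurs in $C$, the set $C$ contains a KKT pair of the follower. This is so if there are no coupling constraints and the bounds that make $C$ compact retain such a pair.

If Assumption 1 also holds, Theorem 5.2 gives a bounded penalty parameter and convergence to an S-stationary point for every quadratic upper-level objective, convex or not. For a convex objective, the limit is a local minimizer of the KKT reformulation.

### 6.2. Three Examples

The first and third examples use Variant F with $\phi=(x+y)^2/4$ and $\psi=(x-y)^2/4$.

**Example 6.2 (The null set in Theorem 4.5 is needed).** Minimize $-x-y$ over $[0,1]^2$ subject to $xy=0$. This is the linear version of a standard symmetric example. Assumptions 1 and 2 hold.

If $x^0=y^0$, all iterates lie on the diagonal, which contains no S-stationary point. By Lemma 3.1, $\gamma_k\to\infty$ and $z^k\to0$. With a feasibility tolerance $\varepsilon\in(0,1)$, a final phase converges to $\min\{1,1/\gamma\}(1,1)$, so its parameter satisfies $\gamma\ge\varepsilon^{-1/2}$. Thus, with a fixed decomposition, the question of Flocco et al. (2026) has a negative answer in the worst case. Variant S solves this instance with a bounded penalty parameter.

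**Example 6.3 (Assumption 1 cannot be dropped).** Following Scheel and Scholtes (2000), minimize $x+y-\xi$ subject to
$$\xi\le4x,\quad \xi\le4y,\quad x,y\in[0,1],\quad \xi\in[-1,1],\quad xy=0 .$$
Assumption 2 holds by Lemma 6.1 with $z'=0$.

Every feasible point other than the origin has a feasible descent direction. At the origin, $(1,1,4)$ is a descent direction in $C$ along which $\theta$ has derivative zero. Hence there is no S-stationary point, and this remains true for all nearby linear objectives. Lemma 3.1(i) does not use Assumption 1, so $\gamma_k\to\infty$ in every run of either variant.

**Example 6.4 (The tolerance in Theorem 4.5 must be small).** Let $f=-\alpha x-\beta y$ on $[0,1]^2$ with any $\alpha,\beta>0$, and suppose that $\tau(\delta-1)<1$. Define $\hat w=(u+v,u-v)$ by
$$u=\frac{\alpha+\beta}{2\,(1-\tau(\delta-1))},\qquad v=\frac{\beta-\alpha}{2\,(\delta+\tau(\delta-1))}.$$
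Then $|v|<u$, so $\hat w>0$. For large $\gamma$, substitution into the optimality conditions of (3.1) shows that one step maps $\delta\hat w/\gamma$ to $\hat w/\gamma$.

Suppose that the tolerance is a constant larger than $(\delta-1)\|\hat w\|$, and that $\gamma_0$ is large. The run from $z^0=\delta\hat w/\gamma_0$ then increases the penalty parameter at every iteration and converges to the origin.

## 7. Conclusion

For linearly constrained MPCCs that satisfy MPCC-LICQ, an unbounded penalty parameter is not an inherent feature of first-order methods for the bilinear penalty. Apart from stalling at infeasible points, it does not occur for generic objectives under the parameter choices of Theorem 4.5. With the successive decomposition (3.3) and the relative test (3.4), it does not occur for any semialgebraic objective.

Three matters are left open. Theorem 4.5 does not cover a fixed decomposition with proximal matrices that stay bounded independently of $\gamma$, which is the choice in the experiments of Flocco et al. (2026). The proofs give no explicit estimate of $\bar\eta$ or of the final penalty parameter. Finally, we have not treated nonlinear constraints in $C$.
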